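\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\def\dpos{{\cal D}_{\rm pos}}
\def\dneg{{\bf D}_{\rm neg}}
\def\mneg{m_{\rm neg}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cL{{\cal L}}
\def\cO{{\cal O}}
\def\cP{{\cal P}}
\def\alg{{\sc ExSwap}}

\title{\alg: Exact Negative Sampling for Contrastive Learning\\ with Near-Optimal Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gradient of the global contrastive loss is an expectation under softmax distributions that are expensive to normalize. For $m$ anchors with $\mneg$ negatives each, \citet{yau} proved an $\cO(1/\sqrt T)$ rate to stationarity with a constant proportional to $m^2\mneg^2\kappa^3$. Here $\kappa=e^{2\beta}$ for embeddings in the unit ball at inverse temperature $\beta$. Under the same assumptions, we propose \alg, whose rate is $\cO(T^{-2/3})$ for every batch size, with a constant free of $m,\mneg$ and polynomial in $\beta$. We then determine the complexity of the problem. On $n$ inputs, reaching gradient norm $\epsilon$ takes
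\[
\bar n\,\epsilon^{-1}+\sqrt{\bar n}\,\epsilon^{-2},\qquad \bar n=\min\{n,\kappa\epsilon^{-2}\},
\]
encoder evaluations, up to factors polynomial in $\beta$. The lower bound holds for all randomized algorithms. For unimodal pre-training and small $\epsilon$, the same formula is tight with $e^{\beta/4}$ in place of $e^{2\beta}$.
\end{abstract}

\section{Introduction}
Contrastive learning trains encoders by comparing each input with one related input and with many unrelated ones, called negatives. It underlies widely used image and image--text models \citep{chen,radford}. Most of its cost goes into encoding negatives, so it is natural to ask how many encoder evaluations training requires.

Let ${\bf D}_X,{\bf D}_Y$ be finite sets of inputs and let $n=|{\bf D}_X|+|{\bf D}_Y|$. Positive pairs $(x,y)$ follow a distribution $\dpos$ on ${\bf D}_X\times{\bf D}_Y$. The anchor $x$ takes $m$ values, and each anchor has a set $\dneg(x)\subseteq{\bf D}_Y$ of $\mneg$ negatives. Two encoders $\phi,\psi$ with values in $\R^d$, differentiable in $\theta\in\R^p$, define the similarity $s_\theta(x,z)=\phi(x;\theta)^\top\psi(z;\theta)$. The global contrastive loss \citep{lindgren,yuan} is
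\begin{equation}\label{eq:loss}
\cL(\theta)=\E_{(x,y)\sim\dpos}\Big[-\beta s_\theta(x,y)+\log\sum_{z\in\dneg(x)}e^{\beta s_\theta(x,z)}\Big].
\end{equation}
We call a random $\hat\theta$ \emph{$\epsilon$-stationary} if $\E\|\nabla\cL(\hat\theta)\|^2\le\epsilon^2$. We measure cost in \emph{passes}. A pass evaluates one encoder on one input at one $\theta$, with back-propagation if needed. Embeddings have norm at most $c$, and we write
\[
\kappa=e^{2c^2\beta}.
\]

\noindent\textbf{Challenges in Optimizing \eqref{eq:loss}.} Put $H_\theta=\nabla_\theta s_\theta$. Let $\cP_{x,\theta}$ be the distribution on $\dneg(x)$ with mass function $p_{x,\theta}(z)\propto e^{\beta s_\theta(x,z)}$. Then
\begin{equation}\label{eq:grad}
\nabla\cL(\theta)=\E_{(x,y)\sim\dpos,\,z\sim\cP_{x,\theta}}[{\cal G}],\qquad {\cal G}=\beta H_\theta(x,z)-\beta H_\theta(x,y).
\end{equation}
The law of $z$ has an unknown normalizer and moves with $\theta$. The EMC$^2$ method of \citet{yau} follows it with one Metropolis--Hastings chain per anchor. With batch size $B$ and $R$ chain steps per update, their main theorem gives
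\begin{equation}\label{eq:emc}
\frac1T\sum_{t<T}\E\|\nabla\cL(\theta_t)\|^2=\cO\Big(\frac\beta{\sqrt T}+\frac{2^Rm^2\mneg^2\kappa^3\beta^3\sigma^2}{BR^2\sqrt T}\Big),
\end{equation}
where $\sigma$ bounds the gradient noise. Even with its best step size, that theorem needs at least the order of $m^2\mneg^2\kappa^3\epsilon^{-4}$ passes. Standard variance reduction does not apply directly, because a sample drawn for $\theta$ has the wrong law at $\theta'$. Table~\ref{tab} lists the other available guarantees.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
\bf Algorithm&\bf Passes&\bf Stored per input\\\midrule
EMC$^2$ \citep{yau}&$m^2\mneg^2\kappa^3\epsilon^{-4}$&one index\\
Negative Cache \citep{lindgren}&$\epsilon^{-4}+n\epsilon^{-3}$&one embedding\\
Full gradient descent&$n\epsilon^{-2}$&one embedding\\
SOX \citep{wang}&$\kappa^{\cO(1)}m\epsilon^{-4}$&one scalar\\
MSVR \citep{jiang22,jiang26}&$\kappa^{\cO(1)}m\min\{\epsilon^{-3},\sqrt{\mneg}\,\epsilon^{-2}\}$&$\cO(1)$ scalars\\
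Multilevel Monte Carlo \citep{hu}&$\kappa^{\cO(1)}\epsilon^{-3}$&nothing\\\midrule
\alg, uniform sampler&$\kappa\epsilon^{-3}$&nothing\\
\alg, cached sampler&$n\epsilon^{-1}+\sqrt n\,\epsilon^{-2}$&one embedding\\
Lower bound, $\bar n=\min\{n,\kappa\epsilon^{-2}\}$&$\bar n\epsilon^{-1}+\sqrt{\bar n}\,\epsilon^{-2}$&\\\midrule
\alg, pooled sampler (unimodal, large $n$)&$\kappa^{1/8}\epsilon^{-3}+\kappa\epsilon^{-2}$&nothing\\
Lower bound (unimodal, large $n$)&$\kappa^{1/8}\epsilon^{-3}$&\\\bottomrule
\end{tabular}
\caption{Cost of $\epsilon$-stationarity, omitting powers of $\beta$. The first six rows are our translations of known rates to \eqref{eq:loss}, with logarithms also omitted. The factors $\kappa^{\cO(1)}$ come from the smoothness constants of $\log$ and $\exp$ in generic compositional analyses.}\label{tab}
\end{table}

\medskip\noindent\textbf{Our Contributions.} We propose \alg, which combines \underline{ex}act negative sampling with a \underline{swap} estimator of gradient differences. We use only the four assumptions of \citet{yau}.
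\begin{itemize}
\item For every batch size, \alg{} improves \eqref{eq:emc} to $\cO((BT)^{-2/3}+T^{-1})$. The constant is polynomial in $\beta$ and free of $m,\mneg$ (Theorem~\ref{thm:main}). An iteration costs $\cO(\kappa B)$ passes on average. With a cache, the total cost has no exponential dependence on $\beta$ (Corollary~\ref{cor:cost}).
\item We prove a lower bound that matches in $n$, $\epsilon$ and $\kappa$ simultaneously (Theorem~\ref{thm:opt}). There are three regimes. The complexity is $\sqrt n\,\epsilon^{-2}$ for $n\le\epsilon^{-2}$, then $n\epsilon^{-1}$ up to $n=\kappa\epsilon^{-2}$, and $\kappa\epsilon^{-3}$ beyond.
\item In unimodal pre-training, anchors and negatives share one encoder and one dataset. We show that the optimal coefficient of $\epsilon^{-3}$ then drops from $\kappa$ to $\kappa^{1/8}$ (Theorem~\ref{thm:uni}).
\end{itemize}
Section~\ref{sec:method} describes the method, Section~\ref{sec:conv} analyzes it, and Section~\ref{sec:uni} treats the unimodal case. The proofs are in the appendices.

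\medskip\noindent\textbf{Related Works.} The loss \eqref{eq:loss} is a coupled compositional objective. The bounds of \citet{wang} and \citet{jiang22,jiang26} for that class grow linearly in $m$. \citet{hu} combine multilevel Monte Carlo with variance reduction for biased oracles and include contrastive learning among their applications. We therefore do not claim the exponent in $\epsilon^{-3}$ as new. Our contribution is the tight joint dependence on accuracy, dataset size and temperature.

Our outer loop and its analysis follow PAGE \citep{li}, a descendant of SARAH \citep{nguyen} and SPIDER \citep{fang}. Averaging over the exchange of two replicas is a device from parallel tempering \citep{dupuis}. Our cached sampler is the rejection sampler of \citet{asi}, run on an embedding cache as in \citet{lindgren}. Dimension-dependent analogues of Lemma~\ref{lem:col} are classical in kernel regression \citep{devroye}.

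Our lower bound follows the chain method of \citet{carmon} and \citet{arjevani}. It hides each direction in a table of weakly biased signs. This idea is due to \citet{peng}, who obtain the $\sqrt n\,\epsilon^{-2}$ bound for ordinary finite sums with smooth components and describe a related stochastic construction of Jin. Periodic hard functions appear in low dimension in \citet{hollender}. We add a bounded periodic chain in high dimension, which is needed because \eqref{eq:loss} is bounded, and a set of rare hard negatives that changes at every link.

\section{Our Proposed Method: \alg}\label{sec:method}
\subsection{Exact Negative Sampling}
Each of the following procedures repeats independent proposals until one is accepted.

\smallskip\noindent\textbf{Uniform Sampler.} Propose $z$ uniformly from $\dneg(x)$ and accept it with probability $e^{\beta(s_\theta(x,z)-c^2)}$.

\smallskip\noindent\textbf{Cached Sampler.} Store all $n$ embeddings at a reference point $\bar\theta$, initially $\theta_0$. Let $L_P$ be the Lipschitz constant of the similarity. If a sample is requested at a point with $\beta L_P\|\theta-\bar\theta\|>1$, first \emph{refresh} the cache by setting $\bar\theta=\theta$. Then propose $z\sim\cP_{x,\bar\theta}$ from the cache and accept it with probability $\exp(\beta s_\theta(x,z)-\beta s_{\bar\theta}(x,z)-1)$.

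\subsection{Variance-Reduced Algorithm}
To estimate $\nabla\cL(\theta')-\nabla\cL(\theta)$, draw $(x,y)\sim\dpos$, and then draw $z\sim\cP_{x,\theta}$ and $z'\sim\cP_{x,\theta'}$ independently. Subtracting the two copies of ${\cal G}$ gives a variance that does not vanish as $\theta'\to\theta$. We therefore average this difference over the exchange of $z$ and $z'$. The odds of the two orders involve no normalizer, and their logarithm is
\[
\omega=\beta(s_{\theta'}-s_\theta)(x,z')-\beta(s_{\theta'}-s_\theta)(x,z).
\]
With $H^-=H_{\theta'}-H_\theta$ and $\bar H=(H_{\theta'}+H_\theta)/2$, the result is the \emph{swap estimator}
\begin{equation}\label{eq:swap}
{\cal S}=\frac\beta2\big[H^-(x,z)+H^-(x,z')\big]-\beta H^-(x,y)+\beta\tanh\Big(\frac\omega2\Big)\big[\bar H(x,z')-\bar H(x,z)\big].
\end{equation}
Given the samples, it costs $\cO(1)$ passes.

Algorithm~\ref{alg} occasionally restarts its gradient estimate from a \emph{checkpoint}. A \emph{sampled} checkpoint averages $S$ copies of ${\cal G}$, which can be accumulated one at a time. An \emph{exact} checkpoint is $\nabla\cL$ itself, and in that case we set $S=n$. It costs $2n$ passes: embed every input, differentiate the loss with respect to the embeddings, and back-propagate once per input.

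\begin{algorithm}[t]
\caption{\alg}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf input:} $\theta_0$, horizon $T$, batch size $B$, checkpoint size $S\ge B$, step size $\gamma$, a sampler.
\STATE Let $g_0$ be a checkpoint at $\theta_0$.
\FOR{$t=0,\dots,T-1$}
\STATE Set $\theta_{t+1}=\theta_t-\gamma g_t$.
\STATE With probability $B/S$, let $g_{t+1}$ be a checkpoint at $\theta_{t+1}$.
\STATE Otherwise draw $B$ independent positive pairs, then their negatives at $\theta_t$, then their negatives at $\theta_{t+1}$. Let $g_{t+1}$ be $g_t$ plus the average of \eqref{eq:swap} with $(\theta,\theta')=(\theta_t,\theta_{t+1})$.
\ENDFOR
\STATE {\bf output:} $\theta_t$ for a uniformly random $t\in\{0,\dots,T-1\}$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}
We first study the estimators, then the iteration, and finally the best that any algorithm can do.

\subsection{Analysis of Exact Negative Sampling}
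The following are the assumptions of \citet{yau}. They hold for all $\theta,\theta'$, with positive constants.
\begin{assumption}\label{a1} Every embedding has norm at most $c$.\end{assumption}
\begin{assumption}\label{a2} For every anchor $x$ and $z\in\dneg(x)$, $|s_\theta(x,z)-s_{\theta'}(x,z)|\le L_P\|\theta-\theta'\|$.\end{assumption}
\begin{assumption}\label{a3} For $x\in{\bf D}_X$ and $y\in{\bf D}_Y$, $\|H_\theta(x,y)-H_{\theta'}(x,y)\|\le L_H\|\theta-\theta'\|$.\end{assumption}
\begin{assumption}\label{a4} For every positive pair $(x,y)$ and $z\in\dneg(x)$, the vectors $H_\theta(x,y)$ and $H_\theta(x,z)$ lie within distance $\sigma$ of their respective means under the law in \eqref{eq:grad}.\end{assumption}
Let $L=2\beta L_H+2\beta^2\sigma^2$, and let $\Delta>0$ be an upper bound on $\cL(\theta_0)-\inf\cL$. Since $|s_\theta|\le c^2$, one may always take $\Delta=4c^2\beta$.

\begin{lemma}\label{lem:sample}
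Under Assumptions~\ref{a1} and~\ref{a2}, both samplers return a sample with law $\cP_{x,\theta}$. The expected number of proposals is at most $\kappa$ for the uniform sampler and at most $e^2$ for the cached sampler.
\end{lemma}
\begin{lemma}\label{lem:swap}
Under Assumptions~\ref{a3} and~\ref{a4}, we have $\E{\cal S}=\nabla\cL(\theta')-\nabla\cL(\theta)$ and $\|{\cal S}\|\le L\|\theta'-\theta\|$. In particular, $\nabla\cL$ is $L$-Lipschitz.
\end{lemma}
Appendix~\ref{app:est} proves both lemmas. They show that $\kappa$ affects the cost of a sample but not the variance of the estimator.

\subsection{Convergence to a Stationary Point}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a4} hold, let $T\ge1$ and $S\ge B\ge1$, and set $\gamma=\frac1{4L}\min\{1,B/\sqrt S\}$. With either sampler,
\begin{equation}\label{eq:main}
\frac1T\sum_{t<T}\E\Big[\|\nabla\cL(\theta_t)\|^2+\frac12\|g_t\|^2\Big]\le\frac{2\Delta}{\gamma T}+v,
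\end{equation}
where $v=8\beta^2\sigma^2/S$ for sampled checkpoints and $v=0$ for exact ones. For every $B$ and $T$, sampled checkpoints of a suitable size give
\begin{equation}\label{eq:rate}
\frac1T\sum_{t<T}\E\|\nabla\cL(\theta_t)\|^2=\cO\Big(\Big(\frac{L\Delta\beta\sigma}{BT}\Big)^{2/3}+\frac{L\Delta}T+\frac{\beta^2\sigma^2}{BT}\Big),
\end{equation}
with at most $3BT$ positive pairs drawn in expectation.
\end{theorem}
\begin{corollary}\label{cor:cost}
Let Assumptions~\ref{a1}--\ref{a4} hold, let $\epsilon^2\le L\Delta$, and put $S_\epsilon=\lceil16\beta^2\sigma^2/\epsilon^2\rceil$. Then \alg{} finds an $\epsilon$-stationary point with an expected number of passes
\begin{align}
&\cO\big(\kappa\,(S_\epsilon+\sqrt{S_\epsilon}\,L\Delta\epsilon^{-2})\big)&&\text{with the uniform sampler,}\label{eq:costU}\\
&\cO\big(n+n\beta L_P\Delta\epsilon^{-1}+\sqrt{\min\{n,S_\epsilon\}}\,L\Delta\epsilon^{-2}\big)&&\text{with the cached sampler.}\label{eq:costC}
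\end{align}
Both bounds are attained already with $B=1$.
\end{corollary}
The hidden constants are absolute, and the proofs are in Appendix~\ref{app:main}. The reason for \eqref{eq:costC} is that the iterates travel an expected distance of only $\cO(\Delta/\epsilon)$, so refreshes are rare.

We do not count arithmetic on stored embeddings as passes. The cached sampler needs $\cO(\mneg d)$ such operations per anchor, as Negative Cache does, and an exact checkpoint performs them for all anchors. The uniform sampler needs one inner product per proposal.

\subsection{A Matching Lower Bound}
We normalize $c=L_P=L_H=\sigma=1$. Other fixed values reduce to this case, up to constants, by replacing $\beta$ with $c^2\beta$ and rescaling $\theta$.

Consider randomized algorithms that know $\dpos$ and $\dneg$ and access the encoders only through passes. A pass may now return the whole Jacobian. Query points and outputs are unrestricted. Let ${\sf Q}(n,\beta,\epsilon)$ be the least worst-case expected number of passes needed for $\epsilon$-stationarity. The worst case is over all dimensions and all instances with at most $n$ inputs that satisfy Assumptions~\ref{a1}--\ref{a4}. Write
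\[
{\sf T}(u)=u\epsilon^{-1}+\sqrt u\,\epsilon^{-2}.
\]
\begin{center}\fbox{\begin{minipage}{.95\linewidth}
\begin{theorem}\label{thm:opt}
There are absolute constants $C,n_0,\epsilon_0>0$ such that, for all $\beta\ge1$, $n\ge n_0$ and $0<\epsilon\le\epsilon_0/\sqrt\beta$,
\[
C^{-1}\beta^{-3/2}\,{\sf T}(\bar n)\le{\sf Q}(n,\beta,\epsilon)\le C\beta^4\,{\sf T}(\bar n),\qquad\bar n=\min\{n,e^{2\beta}\epsilon^{-2}\}.
\]
\end{theorem}\end{minipage}}\end{center}
The proof is in Appendix~\ref{app:low}. For $n\le\epsilon^{-2}$, the contrastive loss costs as much as an ordinary finite sum, up to powers of $\beta$. For larger $n$, the cost of an ordinary finite sum with bounded noise stays at $\epsilon^{-3}$, while that of \eqref{eq:loss} grows by a further factor of up to $\kappa$.

\section{Unimodal Pre-Training}\label{sec:uni}
We now turn to the setting of the experiments in \citet{yau}. An instance is \emph{unimodal} if $\phi=\psi$ and the data have the following form. There are $J$ images with the same number of views each, and ${\bf D}_X={\bf D}_Y$ is the set of all views. A positive pair is a uniformly random ordered pair of views of one image. The negatives of $x$ are the views of the other images.

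This symmetry limits how many anchors can favor the same negative.
\begin{lemma}\label{lem:col}
Let $\mu$ be a distribution on a finite set, let $\phi$ map this set to $\R^d$, and put $Z(x)=\E_{z\sim\mu}e^{\beta\phi(x)^\top\phi(z)}$. For every $u\in\R^d$,
\[
\E_{x\sim\mu}\big[e^{\beta\phi(x)^\top u}/Z(x)\big]\le e^{\beta\|u\|^2/4}.
\]
\end{lemma}
Anchors can therefore share their proposals and still rarely select the same one.

\smallskip\noindent\textbf{Pooled Sampler.} To serve $b$ anchors at $\theta$, draw and embed a pool of
\[
M=\lceil64\kappa^{1/8}b+2\kappa\log\kappa\rceil
\]
independent uniform elements of ${\bf D}_Y$. Each anchor $x$ scans the pool once, cyclically, from its own uniformly random starting slot. Using its own coins, it accepts $z$ with probability
\[
a(x,z)={\bf 1}\{z\in\dneg(x)\}\,e^{\beta(s_\theta(x,z)-c^2)},
\]
and it stops at the first acceptance. If it accepts nothing, it calls the uniform sampler. Every batch uses fresh pools, and the samples $z$ and $z'$ in \eqref{eq:swap} come from independent pools.

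\begin{lemma}\label{lem:pool}
Consider a unimodal instance with $J\ge\kappa+1$ under Assumption~\ref{a1}, and draw $b$ independent positive pairs.
\begin{enumerate}
\item[(a)] The uniform sampler uses at most $2\sqrt\kappa$ proposals per anchor in expectation.
\item[(b)] The pooled sampler uses $\cO(M)$ passes in expectation, and each tuple $(x,y,z,z')$ has the law required in \eqref{eq:swap}.
\item[(c)] If $\|f\|\le G$, the average of $f(x,y,z,z')$ over the $b$ pooled tuples has variance at most $2G^2/b$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:uni}
(a) On unimodal instances with $J\ge\kappa+1$, under the conditions of Corollary~\ref{cor:cost}, the bound \eqref{eq:costU} holds with $\sqrt\kappa$ in place of $\kappa$. With the pooled sampler, the expected number of passes is
\[
\cO\big(\kappa^{1/8}(S_\epsilon+\sqrt{S_\epsilon}\,L\Delta\epsilon^{-2})+\kappa\log\kappa\cdot L\Delta\epsilon^{-2}\big).
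\]
(b) Restrict ${\sf Q}$ to unimodal instances with two views per image. Then the lower bound of Theorem~\ref{thm:opt} holds with $\bar n=\min\{n,e^{\beta/4}\epsilon^{-2}\}$. If also $\epsilon\le e^{-7\beta/4}$, so does the upper bound.
\end{theorem}
These results are proved in Appendix~\ref{app:uni}. At $c=1$ and $\beta=14.28$, a value used by \citet{yau}, we have $\kappa\approx2.5\times10^{12}$ and $\kappa^{1/8}\approx36$. This comparison concerns the leading coefficient as $\epsilon\to0$. At moderate accuracy the term $\kappa\epsilon^{-2}$ dominates, and the other samplers give better bounds.

\section{Conclusion}
Exact sampling and the swap estimator improve the guarantee of EMC$^2$ in accuracy, dataset size and temperature, and the resulting complexity is optimal up to powers of $\beta$. Three questions remain open. Our bounds differ by a factor $\beta^{11/2}$. The unimodal complexity is not fully determined for $\epsilon>e^{-7\beta/4}$. Finally, our hard instances have large $p$, and the unimodal ones also have large $d$, so better bounds may hold in small dimension. We have not evaluated the method experimentally.

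\begin{thebibliography}{99}\small
\bibitem[Arjevani et~al.(2023)]{arjevani} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 2023.
\bibitem[Asi et~al.(2021)]{asi} H.~Asi, Y.~Carmon, A.~Jambulapati, Y.~Jin, A.~Sidford. Stochastic bias-reduced gradient methods. \emph{NeurIPS}, 2021.
\bibitem[Carmon et~al.(2020)]{carmon} Y.~Carmon, J.~Duchi, O.~Hinder, A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
\bibitem[Chen et~al.(2020)]{chen} T.~Chen, S.~Kornblith, M.~Norouzi, G.~Hinton. A simple framework for contrastive learning of visual representations. \emph{ICML}, 2020.
\bibitem[Devroye and Krzy\.zak(1989)]{devroye} L.~Devroye, A.~Krzy\.zak. An equivalence theorem for $L_1$ convergence of the kernel regression estimate. \emph{J. Statist. Plann. Inference}, 1989.
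\bibitem[Dupuis et~al.(2012)]{dupuis} P.~Dupuis, Y.~Liu, N.~Plattner, J.~Doll. On the infinite swapping limit for parallel tempering. \emph{Multiscale Model. Simul.}, 2012.
\bibitem[Fang et~al.(2018)]{fang} C.~Fang, C.~J. Li, Z.~Lin, T.~Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
\bibitem[Hollender and Zampetakis(2023)]{hollender} A.~Hollender, M.~Zampetakis. The computational complexity of finding stationary points in non-convex optimization. \emph{COLT}, 2023.
\bibitem[Hu et~al.(2024)]{hu} Y.~Hu, J.~Wang, X.~Chen, N.~He. Multi-level Monte-Carlo gradient methods for stochastic optimization with biased oracles. Preprint, 2024.
\bibitem[Jiang et~al.(2022)]{jiang22} W.~Jiang, G.~Li, Y.~Wang, L.~Zhang, T.~Yang. Multi-block-single-probe variance reduced estimator for coupled compositional optimization. \emph{NeurIPS}, 2022.
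\bibitem[Jiang et~al.(2026)]{jiang26} W.~Jiang, S.~Yang, Y.~Wang, L.~Zhang, Z.~Li. Solving finite-sum coupled compositional optimization via multi-block-single-probe estimator. arXiv:2609.15723, 2026.
\bibitem[Li et~al.(2021)]{li} Z.~Li, H.~Bao, X.~Zhang, P.~Richt\'arik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. \emph{ICML}, 2021.
\bibitem[Lindgren et~al.(2021)]{lindgren} E.~Lindgren, S.~Reddi, R.~Guo, S.~Kumar. Efficient training of retrieval models using negative cache. \emph{NeurIPS}, 2021.
\bibitem[Nguyen et~al.(2017)]{nguyen} L.~Nguyen, J.~Liu, K.~Scheinberg, M.~Tak\'a\v c. SARAH: A novel method for machine learning problems using stochastic recursive gradient. \emph{ICML}, 2017.
\bibitem[Peng et~al.(2026)]{peng} Y.~Peng, Z.~Tang, W.~Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
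\bibitem[Radford et~al.(2021)]{radford} A.~Radford et al. Learning transferable visual models from natural language supervision. \emph{ICML}, 2021.
\bibitem[Wang and Yang(2022)]{wang} B.~Wang, T.~Yang. Finite-sum coupled compositional stochastic optimization: Theory and applications. \emph{ICML}, 2022.
\bibitem[Yau et~al.(2024)]{yau} C.-Y. Yau, H.-T. Wai, P.~Raman, S.~Sarkar, M.~Hong. EMC$^2$: Efficient MCMC negative sampling for contrastive learning with global convergence. arXiv:2404.10575, 2024.
\bibitem[Yuan et~al.(2022)]{yuan} Z.~Yuan, Y.~Wu, Z.-H. Qiu, X.~Du, L.~Zhang, D.~Zhou, T.~Yang. Provable stochastic optimization for global contrastive learning: Small batch does not harm performance. \emph{ICML}, 2022.
\end{thebibliography}

\appendix
\section{Proofs of Lemmas~\ref{lem:sample} and~\ref{lem:swap}}\label{app:est}
\paragraph{Lemma~\ref{lem:sample}.} The acceptance probability lies in $[1/\kappa,1]$ for the uniform sampler. For the cached sampler it lies in $[e^{-2},1]$, because $\beta|s_\theta-s_{\bar\theta}|\le1$. In both cases the proposal mass times the acceptance probability is proportional to $e^{\beta s_\theta(x,z)}$. Hence the accepted proposal has law $\cP_{x,\theta}$, and the number of proposals is geometric with the stated bound on its mean. \hfill$\square$

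\paragraph{Lemma~\ref{lem:swap}.} Fix $x$. Put $W(z,z')=p_{x,\theta}(z)p_{x,\theta'}(z')$ and $U(z,z')=\bar H(x,z')-\bar H(x,z)$. Then
\[
H_{\theta'}(x,z')-H_\theta(x,z)=\tfrac12[H^-(x,z)+H^-(x,z')]+U(z,z').
\]
Since $W(z,z')/W(z',z)=e^\omega$, we have $W-W^\top=\tanh(\omega/2)(W+W^\top)$ entrywise. Both $U$ and $\omega$ are antisymmetric. Summing over $(z,z')$ gives
\[
\sum WU=\tfrac12\sum(W-W^\top)U=\tfrac12\sum(W+W^\top)\tanh(\omega/2)U=\sum W\tanh(\omega/2)U.
\]
With \eqref{eq:grad}, this proves unbiasedness.

Assumption~\ref{a4} gives $\|H(x,z')-H(x,z)\|\le2\sigma$ at every parameter value. Thus $\|U\|\le2\sigma$, and integration along the segment from $\theta$ to $\theta'$ gives $|\omega|\le2\beta\sigma\|\theta'-\theta\|$. The last term of \eqref{eq:swap} therefore has norm at most $2\beta^2\sigma^2\|\theta'-\theta\|$. By Assumption~\ref{a3}, the other terms contribute at most $2\beta L_H\|\theta'-\theta\|$. \hfill$\square$

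\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:cost}}\label{app:main}
\paragraph{Descent.} Assumption~\ref{a4} gives $\|{\cal G}-\nabla\cL\|\le2\beta\sigma$. By Lemmas~\ref{lem:sample} and~\ref{lem:swap}, the following holds conditionally on the past, with a factor $2$ to spare:
\begin{quote}
(V) A checkpoint has mean squared error at most $v$. The batch average of ${\cal S}$ is unbiased and has variance at most $2L^2\gamma^2\|g_t\|^2/B$.
\end{quote}
The proof of \eqref{eq:main} uses no other property of the sampler. Put $q=B/S$ and $e_t=\E\|g_t-\nabla\cL(\theta_t)\|^2$. Then $e_0\le v$ and
\[
e_{t+1}-v\le(1-q)(e_t-v)+\frac{2L^2\gamma^2}B\E\|g_t\|^2.
\]
Unrolling this recursion and using $2L^2\gamma^2/(qB)\le1/8$ gives $\sum_{t<T}e_t\le Tv+\frac18\sum_{t<T}\E\|g_t\|^2$. By $L$-smoothness,
\[
\cL(\theta_{t+1})\le\cL(\theta_t)-\frac\gamma2\|\nabla\cL(\theta_t)\|^2-\frac\gamma2(1-L\gamma)\|g_t\|^2+\frac\gamma2\|g_t-\nabla\cL(\theta_t)\|^2.
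\]
Take expectations and sum over $t$. Since $1-L\gamma-\frac18\ge\frac12$, this proves \eqref{eq:main}.

\paragraph{Rate.} Let $S_0=(\beta^2\sigma^2BT/(L\Delta))^{2/3}$ and $S=\min\{BT,\max\{B,\lceil S_0\rceil\}\}$. Then $\sqrt S\le\sqrt B+\sqrt{S_0}$ and $1/S\le1/S_0+1/(BT)$. Substituting in \eqref{eq:main} gives \eqref{eq:rate}. The expected number of positive pairs is at most $S+T(qS+B)=S+2BT\le3BT$.

\paragraph{Cost.} Use sampled checkpoints with $S=S_\epsilon$, except that the cached version uses exact checkpoints when $n<S_\epsilon$. Take any $B\le\lceil\sqrt S\rceil$ and $T=\lceil4\Delta/(\gamma\epsilon^2)\rceil$. The right side of \eqref{eq:main} is then at most $\epsilon^2$. As $\epsilon^2\le L\Delta$,
\[
S+2BT=\cO(S+\sqrt S\,L\Delta\epsilon^{-2}),\qquad\gamma T\le5\Delta\epsilon^{-2}.
\]
Lemma~\ref{lem:sample} now gives \eqref{eq:costU}.

The cached version has $S\le n$ and uses $\cO(S+BT)$ expected passes, plus $n$ for the initial cache and for each refresh. Samples are requested in the order of the iterates. Hence the path between consecutive reference points has length more than $1/(\beta L_P)$. By Cauchy--Schwarz and \eqref{eq:main}, the expected number of refreshes is at most
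\[
\beta L_P\gamma\sum_{t<T}\E\|g_t\|\le\sqrt2\,\beta L_P\gamma T\epsilon\le5\sqrt2\,\beta L_P\Delta/\epsilon.
\]
This proves \eqref{eq:costC}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:opt}}\label{app:low}
Under the normalization, we may take $\Delta=4\beta$, and $L\le4\beta^2$. The upper bound follows from \eqref{eq:costC} if $n\le\kappa\epsilon^{-2}$, and from \eqref{eq:costU} otherwise.

We prove the lower bound together with its unimodal version. Let $\kappa_*=e^{2\beta}$ in the general case and $\kappa_*=e^{\beta/4}$ in the unimodal case. Put $\bar n=\min\{n,\kappa_*\epsilon^{-2}\}$ and $J=\lfloor n/4\rfloor$.

The instance has $K$ stages. In each stage, a direction is spread over $N$ rows of a table, and only about a $1/\Lambda$ fraction of the negatives carries a row. The parameters are a perfect square $N\ge64$ and reals $\Lambda,\alpha$ with
\begin{equation}\label{eq:par}
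1\le\Lambda\le\min\big\{J/N,\ \max\{1,e^{-2}\kappa_*\}\big\},\qquad0<\beta\alpha\le\alpha_0,\qquad K=\Big\lfloor\frac{\sqrt N}{20\beta\alpha}\Big\rfloor.
\end{equation}
Here $\alpha_0\le1/100$ is a small absolute constant, so $K\ge\sqrt N$. We work with $\vartheta=(\vartheta_1,\dots,\vartheta_K)\in(\R^D)^K$ and rescale it later. The dimension $D$ is chosen last. The letter $C$ denotes absolute constants. A smooth function is \emph{regular} if its value, gradient norm and Hessian operator norm are bounded by an absolute constant.

\subsection{Sign Tables}
Let $u\in\{\pm1\}^{2D}$ be uniform. Given $u$, draw the columns of $\xi\in\{\pm1\}^{N\times2D}$ independently, with column $i$ uniform among the sign vectors of sum $\sqrt N u_i$. Such vectors exist because $N$ and $\sqrt N$ have the same parity. For $w\in\R^D$, define
\begin{gather*}
{\sf e}(w)=\big((\cos\sqrt Dw_i)_{i\le D},\,(\sin\sqrt Dw_i)_{i\le D}\big),\qquad Y(w)=\frac{\xi\,{\sf e}(w)}{2D}\in\R^N,\\
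t(w)=\frac{u^\top{\sf e}(w)}{2D},\qquad r(w)=\frac1D\sum_{i\le D}u_iu_{D+i}\sin(2\sqrt Dw_i),\qquad\rho=t^2+r^2.
\end{gather*}
The functions $t$, $r$ and the coordinates of $Y$ are bounded by $1$. They are regular, since their partial derivatives are at most $2/\sqrt D$ and their Hessians are diagonal with entries at most $4$ in absolute value. Direct computation gives
\begin{equation}\label{eq:tr}
\sum_{l\le N}Y_l=\sqrt N\,t,\qquad\|\nabla t\|^2=\frac{1-r}4.
\end{equation}

\begin{lemma}\label{lem:table}
(a) With probability tending to $1$ as $D\to\infty$, both $\|Y\|$ and the operator norm of its Jacobian are at most $1$ everywhere.

(b) Let $0<\delta\le1$ and $\eta=\delta^2/48$. Fix a set of at most $\eta N$ rows. If $w$ is a function of these rows and of variables independent of $(u,\xi)$, then $\Pr(\rho(w)\ge\delta^2)\le C/(\delta^2D)$.
\end{lemma}
\begin{proof}
(a) The entries of a column are exchangeable and their sum has square $N$. Thus the product of two distinct entries has mean zero. The columns are i.i.d., so $\xi\xi^\top/(2D)\to I$ in probability. If $\|\xi\|_{\rm op}\le2\sqrt D$, both claims hold, because ${\sf e}$ and its Jacobian have norm $\sqrt D$.

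(b) Reveal the chosen entries of column $i$ one at a time. Suppose that $j<N/8$ entries with sum $\Sigma$ have been revealed. Given $u_i=\pm1$, the next entry is $+1$ with probability
\[
p_\pm=\frac12\Big(1+\frac{\pm\sqrt N-\Sigma}{N-j}\Big)\in\Big[\frac5{14},\frac9{14}\Big].
\]
The Kullback--Leibler divergence of this step is at most $(p_+-p_-)^2/(p_-(1-p_-))\le6/N$. By the chain rule and Pinsker's inequality, the two laws of the revealed entries have total variation distance at most $\sqrt{3\eta}=\delta/4$. This distance equals $\E|b_i|$, where $b_i$ is the conditional mean of $u_i$ given the revealed entries.

The $b_i$ are i.i.d., so $\bar b=\frac1{2D}\sum_i|b_i|\le\delta/2$ except with probability $C/(\delta^2D)$. Condition on the rows and the independent variables. Then $w$ is fixed and the $u_i$ are independent. Both $t(w)$ and $r(w)$ have conditional mean at most $\bar b$ in absolute value and conditional variance at most $1/D$. By Chebyshev's inequality, $|t|,|r|\le5\delta/8$ except with probability $C/(\delta^2D)$. In that case $\rho<\delta^2$.
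\end{proof}

\subsection{A Periodic Chain}
Draw $K$ independent tables, and let $Y_k,t_k,r_k,\rho_k$ be the functions of table $k$ evaluated at $\vartheta_k$. Fix a smooth nondecreasing $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $\delta>0$ with $\delta^2\le1/32$, set
\begin{gather*}
h_k=\Gamma(\rho_k/\delta^2-1),\qquad\ell_k=\Gamma(16\rho_k-1),\qquad o_k=\Gamma(8\rho_k-1),\qquad\Pi_k=\prod_{l<k}o_l,\\
A_k=\Gamma(2\Pi_k)(1-\ell_k),\qquad U_k=\Gamma(2\Pi_k-1)(1-h_k),\qquad F=\sum_{k\le K}(h_k+U_k)t_k.
\end{gather*}
The factor $A_k$ will raise the similarity of the negatives of stage $k$, and $U_k$ will make them depend on table $k$.

\begin{lemma}\label{lem:chain}
For a sufficiently small absolute constant $\delta$, the following hold.

(a) At each point at most one $A_k$ is nonzero, and $U_k>0$ implies $A_k=1$.

(b) The functions $h_k,A_k,U_k$ are regular. So are $\sum_kA_kf_k$ and $\sum_kU_kf_k$ for regular $f_k$.

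(c) If $\rho_K<1/4$, then $\|\nabla F\|\ge1/4$.
\end{lemma}
\begin{proof}
(a) If $A_l>0$ and $k<l$, then $o_k>0$. Hence $\rho_k>1/8$, $\ell_k=1$ and $A_k=0$. If $U_k>0$, then $\Pi_k>1/2$ and $\rho_k<2\delta^2\le1/16$, so $A_k=1$.

(b) The function $1-o_l$ is nonnegative with bounded Hessian, so $\|\nabla o_l\|^2\le C(1-o_l)$. With all indices below $k$,
\[
\|\nabla\Pi_k\|^2\le C\sum_l(1-o_l)\prod_{i\ne l}o_i\le C.
\]
Indeed, the sum is the probability of exactly one failure in independent trials with success probabilities $o_i$. The diagonal blocks of $\nabla^2\Pi_k$ are bounded. Its off-diagonal part has squared Frobenius norm at most
\[
C\sum_{l\ne l'}(1-o_l)(1-o_{l'})\prod_{i\ne l,l'}o_i\le2C,
\]
by the same argument with two failures. So $\Pi_k$ is regular, with constants independent of $K$ and $\delta$. Once $\delta$ is fixed, $h_k,A_k,U_k$ are regular too.

By (a), each of the two sums coincides with a single summand near any point where that summand is nonzero. It vanishes on the interior of the remaining set. The derivative bounds thus hold on a dense set, and everywhere by continuity.

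(c) Let $k$ be the first index with $\rho_k<1/4$, and vary only $\vartheta_k$. Then $\Pi_k=1$, so the $k$th summand of $F$ equals $t_k$. Since $|r_k|<1/2$, \eqref{eq:tr} gives $\|\nabla t_k\|\ge1/\sqrt8$. Earlier summands do not depend on $\vartheta_k$. A later summand has gradient $t_l\nabla_{\vartheta_k}U_l$. As $U_l\ge0$, this vanishes unless $U_l>0$, which happens for at most one $l$. For that $l$ we have $|t_l|\le\sqrt2\delta$ and $\|\nabla_{\vartheta_k}U_l\|\le C_0$, where $C_0$ does not depend on $\delta$. Choose $\delta$ with $\sqrt2C_0\delta\le1/10$. Then $\|\nabla F\|\ge1/\sqrt8-1/10>1/4$.
\end{proof}
From now on $\delta$ and $\eta=\delta^2/48$ are absolute constants.

\subsection{The Contrastive Instances}
Let $\nu=\lfloor J/(\Lambda N)\rfloor$, so that $J/(2\Lambda)\le\nu N\le J/\Lambda$. Independently for each stage, draw a uniformly random labeling $\iota_k:[J]\to\{0,\dots,N\}$ that uses each nonzero label exactly $\nu$ times. Items with a nonzero label are \emph{hard} in stage $k$, and the others are \emph{easy}. Set
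\[
(a_{\rm lo},\zeta)=\Big(-1+\frac1\beta,\ \frac{\log\Lambda}\beta\Big)\ \text{ (general)},\qquad(a_{\rm lo},\zeta)=\Big(\frac12,\ \frac{2\log\Lambda}\beta\Big)\ \text{ (unimodal)}.
\]
Item $j$ has the \emph{level}
\[
a_j(\vartheta)=a_{\rm lo}+\sum_{k:\,\iota_k(j)\ne0}\big(\zeta A_k+\alpha U_kY_{k,\iota_k(j)}\big).
\]
By Lemma~\ref{lem:chain}(a) and \eqref{eq:par}, all levels lie in $[a_{\rm lo}-\alpha,a_{\rm lo}+\zeta+\alpha]\subseteq[-1,1]$. In the unimodal case they are positive. All positive pairs will have the same similarity $\pi(\vartheta)$, defined in \eqref{eq:pi} below.

\emph{General case.} Take $d=1$. There are $J$ positive pairs, each with $\phi\equiv1$ and $\psi=\pi$. There are $J$ further inputs, which are the negatives of every anchor and have $\psi=a_j$. Put $\Psi(a)=\log\sum_je^{\beta a_j}$.

\emph{Unimodal case.} Take an orthonormal basis $e_0,\dots,e_J$. Both views of image $j$ have the embedding $a_je_0+(\pi-a_j^2)^{1/2}e_j$. Put $\Psi(a)=\frac1J\sum_i\log(2\sum_{j\ne i}e^{\beta a_ia_j})$.

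In both cases there are at most $n$ inputs, $\cL=\Psi(a)-\beta\pi$, and $\Psi$ is symmetric. Given a labeling, keep the easy items at level $a_{\rm lo}$. For $A\in[0,1]$, let $\Psi_0(A)$ be the value of $\Psi$ when the hard items have level $a_{\rm lo}+\zeta A$. For $v\in[-\alpha,\alpha]^N$, let $\Phi(v)$ be its value when the items with label $l\ge1$ have level $a_{\rm lo}+\zeta+v_l$. By symmetry, neither function depends on the labeling.

\begin{lemma}\label{lem:psi}
(a) We have $0\le\Psi_0'\le2\beta\zeta$ and $|\Psi_0''|\le6\beta^2\zeta^2$. The increment $\Psi_0(1)-\Psi_0(0)$ is at most $\log2$ in the general case and at most $3$ in the unimodal case.

(b) We have $\nabla\Phi(0)=(\beta\mu/N){\bf 1}$ for some $\mu\in[1/10,2]$, and $\|\nabla^2\Phi\|_{\rm op}\le9\beta^2/N$.
\end{lemma}
\begin{proof}
Let $i$ be a uniform anchor and $j$ a negative drawn from its softmax. Their similarity is $s=a_j$ or $s=a_ia_j$. Along a line with velocity $\dot a$, we have $|\dot s|\le|\dot a_i|+|\dot a_j|$ and $|\ddot s|\le\dot a_i^2+\dot a_j^2$. Hence
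\begin{equation}\label{eq:der}
\dot\Psi=\beta\E\dot s,\qquad|\ddot\Psi|=\big|\beta\E\ddot s+\beta^2\E\,{\rm Var}(\dot s\mid i)\big|\le3\beta^2\E[\dot a_i^2+\dot a_j^2].
\end{equation}

(a) The derivative bounds follow from \eqref{eq:der}. In the general case the increment is at most $\log(1+\nu N\Lambda/J)\le\log2$. In the unimodal case, the term of an easy anchor increases by at most $\log(1+\nu N\Lambda/(J-1))\le\log3$. The term of a hard anchor increases by at most $\beta((\frac12+\zeta)^2-\frac14)\le3\log\Lambda$. Hard anchors form at most a $1/\Lambda$ fraction, so the increment is at most $\log3+3/e\le3$.

(b) By symmetry, the coordinates of $\nabla\Phi(0)$ are equal. In the direction ${\bf 1}$, \eqref{eq:der} gives $\mu=\E\dot s$, which lies between $\frac12\Pr(j\text{ is hard})$ and $2$. Every anchor has at least $\nu N-1\ge J/(4\Lambda)$ hard items and at most $J$ easy items among its negatives. At $v=0$, each hard item has at least $\Lambda$ times the weight of an easy one. Thus $\Pr(j\text{ is hard})\ge1/5$.

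For any $v$ and any anchor, the weights of the hard negatives agree within a factor $e^{2\beta\alpha}\le e^{1/50}$. So $j$ has a given nonzero label with probability at most $e^{1/50}\nu/(\nu N-1)\le2/N$. For $i$, this probability is $\nu/J\le1/N$. Thus $\E[\dot a_i^2+\dot a_j^2]\le3\|\dot v\|^2/N$, and \eqref{eq:der} bounds the Hessian.
\end{proof}

We choose the positive similarity to cancel the change in loss caused by raising the hard items. With $A=\sum_kA_k\in[0,1]$, let
\begin{equation}\label{eq:pi}
\pi=1-\frac1{10\beta}-\frac{\Psi_0(1)-\Psi_0(A)}\beta-\frac{\mu\alpha}{\sqrt N}\sum_kh_kt_k.
\end{equation}

\paragraph{Verifying Assumption~\ref{a1}.} The last term of \eqref{eq:pi} has absolute value at most $2\alpha K/\sqrt N\le1/(10\beta)$. Hence $\pi\le1$. In the general case, $\pi\ge1-(\log2+0.2)/\beta>0$. In the unimodal case with $\Lambda=1$, we have $\pi\ge0.8>a_j^2$. In the unimodal case with $\Lambda>1$, we have $\log\Lambda\le\beta/4-2$, and so
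\[
a_j^2\le a_j\le1-3.99/\beta<1-3.2/\beta\le\pi.
\]
All embeddings are therefore well defined, smooth, and of norm at most $1$.

\paragraph{Verifying Assumptions~\ref{a2}--\ref{a4}.} By Lemma~\ref{lem:chain}(b), the gradient and Hessian of $a_j$ have norm at most $C(\zeta+\alpha)$. By Lemma~\ref{lem:psi}(a) and $\zeta\le2$, the function $\Psi_0(A)/\beta$ has gradient norm at most $C\zeta$ and Hessian norm at most $C\beta\zeta$. The last term of \eqref{eq:pi} is separable over blocks. Its Hessian norm is at most $C\alpha$, and its squared gradient norm is at most $C\alpha^2K/N\le C\alpha$.

Thus each similarity $a_j$, $a_ia_j$ or $\pi$ has squared gradient norm and Hessian norm at most $C(\beta\zeta+\alpha)$. Set
\[
\theta=\lambda\vartheta,\qquad\lambda^2=C_1(\beta\zeta+\alpha),
\]
with a large absolute constant $C_1$. As functions of $\theta$, all similarities have gradient norm at most $1/2$ and Hessian norm at most $1$. The assumptions hold with $L_P=L_H=\sigma=1$, for every outcome of the tables and labelings.

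\paragraph{The gradient is large before the last stage.} If all $U_k$ vanish, then $\Psi(a)=\Psi_0(A)$. If $U_k>0$, then $\Psi(a)=\Phi(\alpha U_kY_k)$ and $\Psi_0(A)=\Phi(0)$. Put ${\cal R}(v)=\Phi(v)-\Phi(0)-\nabla\Phi(0)^\top v$. By \eqref{eq:tr} and Lemma~\ref{lem:psi}(b),
\[
\cL={\rm const}+\frac{\beta\mu\alpha}{\sqrt N}F+\sum_k{\cal R}(\alpha U_kY_k).
\]
Suppose that all tables satisfy Lemma~\ref{lem:table}(a). We have $\|\nabla{\cal R}(v)\|\le9\beta^2\|v\|/N$, and at most one $U_k$ is nonzero. The last sum therefore has $\vartheta$-gradient of norm at most $C\beta^2\alpha^2/N$. For small $\alpha_0$, this is at most $\beta\alpha/(80\sqrt N)$. Lemma~\ref{lem:chain}(c) and $\mu\ge1/10$ now give
\begin{equation}\label{eq:large}
\rho_K<\frac14\quad\Longrightarrow\quad\|\nabla_\theta\cL\|\ge\frac{\beta\alpha}{80\lambda\sqrt N}.
\end{equation}

\subsection{Counting Passes}
\begin{lemma}\label{lem:count}
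Suppose that the bound in \eqref{eq:large} is at least $2\epsilon$, and let $D$ be sufficiently large. Any algorithm whose output is $\epsilon$-stationary on all the above instances uses $\Omega(\Lambda NK)$ passes in expectation on one of them.
\end{lemma}
\begin{proof}
Let a query $(j,\vartheta)$ return $a_j$, $\pi$ and their gradients. One query simulates any pass. Put $q=\eta\Lambda N/100$ and $Q=\lfloor Kq/2\rfloor$. Fix the random seed of the algorithm and run it for at most $Q$ queries.

\emph{An idealized run.} Keep a stage counter $k$, initially $1$. Answer queries after replacing the functions $h_l,\ell_l,o_l$ by zero for all $l\ge k$. Then $A_l=U_l=0$ for $l>k$. The answer depends only on the tables and labelings of earlier stages, the label $\iota_k(j)$, and, if this label is nonzero, that row of table $k$.

A \emph{hit} is a query to an item that is hard in stage $k$ and has not yet been queried in that stage. After answering the $\lceil\eta N\rceil$th hit of the stage, increase the counter. Stop if it exceeds $K$. Call a query point or output, produced at counter $k$, \emph{typical} if $\rho_l<\delta^2$ there for all $l\ge k$. The replaced functions vanish near a typical point. So the real and idealized runs agree as long as all points are typical.

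\emph{All points are typical with high probability.} Fix an index $s\le Q+1$, a stage $l$, and a set $I$ of at most $\eta N$ rows. Let $w_{s,l,I}$ be block $l$ of the $s$th point of the idealized run in which the rows of table $l$ outside $I$ are replaced by fixed values. Set $w_{s,l,I}=0$ if that run ends or completes stage $l$ before producing this point. This vector depends on table $l$ only through the rows in $I$, so Lemma~\ref{lem:table}(b) applies to it.

If the $s$th point of the unmodified idealized run is produced at a counter at most $l$, fewer than $\eta N$ rows of table $l$ have been used. Its block $l$ then equals $w_{s,l,I}$ for some $I$. By a union bound, some point is atypical with probability at most $C(Q+1)K2^N/(\delta^2D)$. This tends to $0$ as $D\to\infty$.

\emph{Stages take many queries.} Given the idealized history, $\iota_k$ is uniform subject to the labels seen during stage $k$. Since $q\le J/2$, each of the first $\lfloor q\rfloor$ queries of a stage is a hit with conditional probability at most $2\nu N/J\le2/\Lambda$. These queries contain at most $\eta N/50$ hits in expectation. Hence the stage is completed within $q$ queries with probability at most $1/50$. To complete all stages within $Q$ queries, this must happen in at least $K/2$ stages. By Markov's inequality, that has probability at most $1/25$.

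\emph{Conclusion.} For large $D$, with probability at least $0.9$, all tables satisfy Lemma~\ref{lem:table}(a), all points are typical, and stage $K$ is not completed. On this event, any output produced within $Q$ queries has gradient norm at least $2\epsilon$, by \eqref{eq:large}. Average over the seed. There is then a fixed instance on which the algorithm halts within $Q$ passes at a point with gradient norm below $2\epsilon$ with probability at most $0.1$. An $\epsilon$-stationary output has gradient norm below $2\epsilon$ with probability at least $3/4$. So the expected number of passes is at least $0.65(Q+1)=\Omega(\Lambda NK)$.
\end{proof}

\paragraph{Choosing the parameters when $n\ge\epsilon^{-2}$.} Take $\alpha=\alpha_0/\beta$, so that $\lambda^2\le3C_1\beta$. Let $N$ be the largest perfect square at most $c_1/(\beta\epsilon^2)$. For a small absolute constant $c_1$, we have $N\le J$ and the bound in \eqref{eq:large} is at least $2\epsilon$. For small $\epsilon_0$, we have $N\ge64$. Take the largest $\Lambda$ allowed by \eqref{eq:par}. Then
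\[
\Lambda NK=\Omega\Big(\min\Big\{n,\frac{\kappa_*}{\beta\epsilon^2}\Big\}\frac1{\sqrt\beta\,\epsilon}\Big)=\Omega(\beta^{-3/2}\bar n\epsilon^{-1}).
\]
Here $\bar n\ge\epsilon^{-2}$, so $\bar n\epsilon^{-1}\ge{\sf T}(\bar n)/2$.

\paragraph{Choosing the parameters when $n<\epsilon^{-2}$.} Take $\Lambda=1$, so that $\zeta=0$ and $\lambda^2=C_1\alpha$. Let $N$ be the largest perfect square at most $c_2n$, and set $\alpha=160^2C_1N\epsilon^2/\beta^2$. The bound in \eqref{eq:large} equals $2\epsilon$. For a small absolute constant $c_2$ and large $n_0$, we have $\beta\alpha\le\alpha_0$ and $64\le N\le J$. Then $NK=\Omega(\beta\sqrt n\,\epsilon^{-2})$. Here $\bar n=n$ and $\sqrt n\,\epsilon^{-2}\ge{\sf T}(\bar n)/2$.

In both cases Lemma~\ref{lem:count} gives the lower bound. \hfill$\square$

\section{Proofs for Section~\ref{sec:uni}}\label{app:uni}
\paragraph{Lemma~\ref{lem:col}.} Let $W$ be the left side. On the support of $\mu$, define the distribution $\nu(x)=\mu(x)e^{\beta\phi(x)^\top u}/(WZ(x))$. Put $\bar\phi=\E_\nu\phi$ and ${\rm KL}=\E_\nu\log(\nu/\mu)$. Jensen's inequality gives
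\[
\log Z(x)=\log\E_{z\sim\nu}\Big[e^{\beta\phi(x)^\top\phi(z)}\frac{\mu(z)}{\nu(z)}\Big]\ge\beta\phi(x)^\top\bar\phi-{\rm KL}.
\]
By the definition of $\nu$,
\[
\log W=\beta\bar\phi^\top u-{\rm KL}-\E_\nu\log Z\le\beta(\bar\phi^\top u-\|\bar\phi\|^2)\le\beta\|u\|^2/4.
\]
Exponentiating proves the lemma. \hfill$\square$

\paragraph{Lemma~\ref{lem:pool}(a).} Let $\mu$ be uniform on the views, which is also the law of the anchor. Let $Z_-(x)$ be the part of $Z(x)$ that comes from $\dneg(x)$. Then $Z-Z_-\le e^{c^2\beta}/J$ and $Z_-\ge(1-1/J)e^{-c^2\beta}$. As $J\ge\kappa+1$, it follows that $Z\le2Z_-$. Put $\bar a(x)=\E_{z\sim\mu}a(x,z)=e^{-c^2\beta}Z_-(x)$. Lemma~\ref{lem:col}, with $u=0$ and with $u=\phi(z;\theta)$, gives
\begin{equation}\label{eq:load}
\E_x\frac1{\bar a(x)}\le2\sqrt\kappa,\qquad w(z):=\E_x\frac{a(x,z)}{\bar a(x)}\le2\kappa^{1/8}.
\end{equation}
The uniform sampler accepts each proposal with probability at least $\bar a(x)$, which proves (a).

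\paragraph{Lemma~\ref{lem:pool}(b).} Given the anchor and its starting slot, the scanned elements are i.i.d.\ uniform. An accepted element therefore has law $\cP_{x,\theta}$, and so does the fallback sample. The pools, starting slots and coins for $z$ and $z'$ are independent, so $z$ and $z'$ are independent given $(x,y)$. Since $\bar a(x)\ge1/(2\kappa)$, the fallback occurs with probability at most $e^{-M/(2\kappa)}\le1/\kappa$. It then uses at most $\kappa$ proposals in expectation. The total expected cost is $\cO(M+b)=\cO(M)$.

\paragraph{Lemma~\ref{lem:pool}(c).} Given the two pools, the $b$ tuples are i.i.d. Let $\bar f$ be the conditional mean of $f$. The variance in question is at most $G^2/b+{\rm Var}(\bar f)$.

Consider one pool $z_1,\dots,z_M$, with indices modulo $M$. Given this pool, a random anchor selects slot $j$ with probability
\[
q_j=\frac1M\E_x[a(x,z_j)V_j(x)],\qquad V_j(x)=\sum_{l=0}^{M-1}\prod_{i=1}^l(1-a(x,z_{j-i})).
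\]
The variable $V_j(x)$ does not involve $z_j$. It is the conditional expectation, given the pool, of $\min\{\tau,M\}$, where $\tau$ is the time of the first acceptance in a backward scan from slot $j-1$. If the scan continues with fresh proposals after $M-1$ steps, then $\tau$ is geometric with parameter $\bar a(x)$. Hence $\E V_j(x)^2\le2/\bar a(x)^2$. Minkowski's inequality gives
\[
\E[q_j^2\mid z_j]^{1/2}\le\frac1M\E_x\Big[a(x,z_j)\frac{\sqrt2}{\bar a(x)}\Big]=\frac{\sqrt2\,w(z_j)}M.
\]
Since $\E_\mu w=1$, \eqref{eq:load} yields $\E q_j^2\le4\kappa^{1/8}/M^2$.

Now resample slot $j$, and denote the new values by $\bar f'$ and $q_j'$. Couple the two scans by using the same positive pair, starting slots, coins and fallback samples. Their outputs agree unless one of them selects slot $j$. Thus $\|\bar f-\bar f'\|\le2G(q_j+q_j')$, and $\E\|\bar f-\bar f'\|^2\le64G^2\kappa^{1/8}/M^2$. The Efron--Stein inequality, applied coordinatewise, bounds ${\rm Var}(\bar f)$ by half the sum of these quantities over the $2M$ independent slots. Therefore ${\rm Var}(\bar f)\le64G^2\kappa^{1/8}/M\le G^2/b$. \hfill$\square$

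\paragraph{Theorem~\ref{thm:uni}.} (a) The first claim follows from Appendix~\ref{app:main} and Lemma~\ref{lem:pool}(a). For the pooled sampler, apply Lemma~\ref{lem:pool}(b,c) to $f={\cal G}-\nabla\cL$ and to $f={\cal S}$. This establishes (V), and hence \eqref{eq:main}. Take $S=S_\epsilon$, $B=\lceil\sqrt S\rceil$, $\gamma=1/(4L)$ and $T=\lceil16L\Delta/\epsilon^2\rceil$. The output is $\epsilon$-stationary, and the expected cost is $\cO(\kappa^{1/8}(S+BT)+T\kappa\log\kappa)$, as claimed.

(b) The lower bound was proved in Appendix~\ref{app:low}. For the upper bound, consider an instance with $4J\le n$ inputs. If $J\le2\kappa^{1/8}\epsilon^{-2}$, then $4J\le8\bar n$ and \eqref{eq:costC} suffices. Otherwise $\bar n=\kappa^{1/8}\epsilon^{-2}$, and $\epsilon\le\kappa^{-7/8}$ implies $J\ge\kappa+1$. Part (a) then gives
\[
\cO\big(\beta^4(\kappa^{1/8}\epsilon^{-3}+\kappa\epsilon^{-2})\big)=\cO(\beta^4\bar n\epsilon^{-1})
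\]
passes. \hfill$\square$

\end{document}
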